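# Conditional Variance Estimation when Errors and Predictors Share Long Memory Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression model $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$ without assuming that errors and predictors are independent. The predictors follow the stochastic volatility model $X_i=Z_ie^{U_i}$, with normal $Z_i$, Gaussian $U$ and no leverage. The errors are independent of $(Z_i)$, but may depend in any way on the volatility up to $L$ steps ahead. For stationary errors we prove that $\sigma$ is identified if and only if $U$ is not an autoregression of order at most $L$. Long memory therefore gives identification for every $L$. For fractionally integrated $U$, smooth $m$ and $\sigma$, and nondegenerate errors with more than four moments, we construct an explicit estimator which does not use $L$. Up to one random factor common to all $x$, it attains the optimal i.i.d. rate. With undersmoothing and studentization it is asymptotically normal. These conclusions need no stationarity or memory condition on the errors. Some restriction on the law of $Z_i$ is necessary: over smooth neighbourhoods of the normal law, no polynomial rate is attainable.

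## 1 Introduction

Let the observations satisfy

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad X_i=Z_ie^{U_i},\qquad i=1,\dots,n,\tag{1.1}$$

where $m$ and $\sigma$ are unknown, the $Z_i$ are i.i.d. standard normal, and $U$ is an unobserved stationary Gaussian sequence. When $U$ has long memory, the predictors follow the model of Breidt *et al.* (1998). We want to estimate $\sigma^2(\cdot)$ when the errors also depend on $U$.

Kernel estimation of $\sigma^2$ under long memory was studied by Guo and Koul (2008) and Kulik and Wichelhaus (2011, 2012), with errors independent of the predictors. The last paper allows stochastic volatility predictors in order to regress one stock index on another. It obtains a normal limit for small bandwidths. For large bandwidths it obtains a Rosenblatt-type limit, which is hard to use for inference. For the conditional mean, it is known that long memory in the errors need not affect estimation of the shape of the curve; see Efromovich (1999), Yang (2001) and Kulik and Lorek (2011). These results also assume independence.

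For financial returns, independence is doubtful, because different assets share persistent volatility (Ray and Tsay, 2000). Its failure makes the kernel estimator inconsistent. Take $\sigma\equiv1$ and $\varepsilon_i=e^{U_i}\eta_i$, with independent standard normal $\eta_i$. The kernel estimator then converges to $\mathrm E[e^{2U_0}\mid X_0=x]$, which increases strictly in $|x|$, although the model is homoscedastic. The function $\sigma^2$ measures the effect of the predictor when volatility is held fixed:

$$\mathrm{Var}(Y_i\mid X_i,U)=\sigma^2(X_i)\,\mathrm{Var}(\varepsilon_i\mid U).$$

The aim of this paper is to determine when this effect can be recovered, and how accurately. We let $\varepsilon_i$ depend arbitrarily on $U_j$, $j\le i+L$, and on outside randomness, but not on $(Z_j)$. A positive $L$ arises, for example, when the two markets close at different times.

In Section 3.1 we show, for stationary errors, that $\sigma$ is identified exactly when $U$ is not an autoregression of order at most $L$. Thus the standard AR(1) volatility model fails at $L=1$, while long memory succeeds for every $L$.

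In Section 3.2 we multiply the kernel estimator by an explicit correction. Under smoothness, moment and nondegeneracy conditions, the correction reduces both the bias from shared volatility and all long memory terms to one factor that does not depend on $x$. What remains behaves as for independent data. This gives normal confidence intervals for $\sigma(x)/\sigma(x')$, whatever the memory of the errors.

Our errors and mean are much more general than those of Kulik and Wichelhaus (2012). Our predictors are more special, since we take exponential volatility, normal $Z_i$ and no leverage. In Section 3.3 we show that normality cannot be replaced by mere smoothness of the law of $Z_i$.

Future values of a predictor have been used to adjust for confounding by Flanders *et al.* (2017) and Miao and Tchetgen Tchetgen (2018). Identification from a proxy with a known error mechanism is due to Kuroki and Pearl (2014); see also Vollmer *et al.* (2026). Schnell and Papadogeorgou (2020) and Tang *et al.* (2026) use the dependence of a Gaussian confounder to identify linear effects. Nonparametric proxy methods invert an integral operator. With normal noise such problems are typically severely ill-posed and have logarithmic rates (Chen and Reiss, 2011), as in deconvolution of the volatility density (van Es *et al.*, 2005). We avoid the inversion by combining a proxy with the differential equation of the normal density. The same equation underlies the identity of Stein (1981) and Tweedie's formula (Efron, 2011). To our knowledge, the identification criterion, the resulting formula and the limit theorem are new.

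## 2 Preliminaries

### 2.1 Predictors and errors

All sequences are indexed by $\mathbb Z$. We assume the following.

**(P1)** The $Z_i$ are i.i.d. $\mathcal N(0,1)$, and the sequence $Z$ is independent of $(U,\varepsilon)$.

**(P2)** $U$ is stationary and Gaussian, with mean $\mu_U$ and spectral density $(2\pi)^{-1}|1-e^{\mathrm i\lambda}|^{-2d}g(\lambda)$. Here $0\le d<1/2$, and $g$ is positive, even, $2\pi$-periodic and infinitely differentiable.

The quantities $\mu_U,d,g$ are unknown. Condition (P2) covers stationary invertible ARMA sequences and long memory FARIMA sequences. Let $\beta_k$ be the Fourier coefficients of $\log g$, and define

$$\sum_{k\ge0}a_kz^k=(1-z)^d\exp\Big(-\sum_{k\ge1}\beta_kz^k\Big),\qquad \zeta_i=\sum_{k\ge0}a_k(U_{i-k}-\mu_U).\tag{2.1}$$

Then $a_0=1$, and the $\zeta_i$ are the i.i.d. normal innovations of $U$. If $d>0$, then $a_k\sim Ck^{-1-d}$ with $C\ne0$, and $\mathrm{Cov}(U_0,U_k)=O(k^{2d-1})$. If $d=0$, both sequences decay faster than any power. We say that $U$ *is AR($L$)* if $a_k=0$ for all $k>L$. This never happens when $d>0$.

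For an integer $L\ge0$, put $\mathcal F_i=\sigma(U_j,\varepsilon_{j-L}:j\le i)$. Let $\mathcal F$ be the $\sigma$-field generated by all the $\mathcal F_i$.

**(E1)** For each $i$, $\zeta_{i+1}$ is independent of $\mathcal F_i$.

**(E2)** $\sup_i\mathrm E|\varepsilon_i|^q<\infty$ for some $q>4$. With $\mathbf e_i=(1,\varepsilon_i,\varepsilon_i^2)^\top$, the smallest eigenvalue of $n^{-1}\sum_{i=1}^n\mathbf e_i\mathbf e_i^\top$ exceeds a positive constant with probability tending to one.

Condition (E1) holds whenever $\varepsilon_i=\psi_i((U_j)_{j\le i+L},\eta)$, for any measurable $\psi_i$ and any random element $\eta$ independent of $(U,Z)$. For stationary ergodic errors, the eigenvalue condition says only that $\varepsilon_0$ is not concentrated on two points.

### 2.2 Assumptions on functions, bandwidths and lags

Fix $s\ge1$ and an interval $I=[x_0,x_1]$ inside a bounded open interval $J$. Let $C^s(J)$ be the Hölder space, with a Lipschitz derivative of order $s-1$ when $s$ is an integer. A kernel has order $r$ if it integrates to one and its moments of orders $1\le j<r$ vanish.

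**(D1)** $m,\sigma\in C^s(J)$ and $\inf_J\sigma>0$.

**(D2)** $K$ and $K^*$ are continuously differentiable kernels supported in $[-1,1]$, of orders $s$ and $s+1$.

**(D3)** $h\to0$, $nh\to\infty$, and $H=n^{-1/(2s+3)}$.

**(D4)** The lag $\ell=\ell_n$ exceeds $L$ for large $n$, and $a_\ell^2\log n\to\infty$.

If $d>0$, the choice $\ell_n=\lceil\log\log n\rceil$ satisfies (D4) for every $L$. In general, any fixed $\ell>L$ with $a_\ell\ne0$ satisfies it.

### 2.3 The estimator

Let $W_i=\log|X_i|$, with mean $\mu_W$ and sample mean $\bar W$. Put

$$\theta_j=-2a_{\ell+j}/a_\ell\quad(j\ge-\ell,\ j\ne0),\qquad\theta_j=0\quad\text{otherwise}.$$

The positive and negative parts of $\theta_j$ define the weights

$$Q_i=\exp\sum_j\theta_j^+(W_{i-j}-\mu_W),\qquad P_i=\exp\sum_j\theta_j^-(W_{i-j}-\mu_W).\tag{2.2}$$

Neither weight involves $Z_i$. The letter $w$ will stand for any of the three weight sequences $1,P,Q$.

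Given functions $T=(T_k^w)$, $k=0,1,2$, write $\mu^w=T_1^w/T_0^w$ and $v^w=T_2^w/T_0^w-(\mu^w)^2$. For a number $c$, define

$$\Gamma[T,c](x)=\log\frac{v^Q(x)}{v^1(x)}+c\int_{x_0}^x t\,\frac{T_0^P(t)}{T_0^Q(t)}\left\{\frac{v^P(t)+(\mu^P(t)-\mu^Q(t))^2}{v^Q(t)}-1\right\}dt.\tag{2.3}$$

Let $\hat a_k$ be the estimators given in the Appendix, and let $\hat\theta_j$ be the corresponding exponents. Define $\hat Q_i,\hat P_i$ by (2.2) with $\hat\theta_j$ and $\bar W$, summing over $j<i$ only.

Unless indicated otherwise, sums and maxima over $i$ run over $n/\log n<i\le n-\ell$. The number of terms is $N\sim n$. Set

$$\hat T_k^w(x)=\frac1{NH}\sum_i\hat w_iK^*\Big(\frac{X_i-x}H\Big)Y_i^k,\qquad\hat c=\frac{\sum_i\hat Q_i}{\sum_i\hat P_iX_i^2},\qquad\hat\Gamma=\Gamma[\hat T,\hat c].$$

With $K_i=K((X_i-x)/h)$, the ordinary kernel mean, variance and squared relative standard error are

$$\hat\mu_h=\frac{\sum_iK_iY_i}{\sum_iK_i},\qquad\hat v_h=\frac{\sum_iK_i(Y_i-\hat\mu_h)^2}{\sum_iK_i},\qquad\hat\tau^2=\frac{\sum_iK_i^2\{(Y_i-\hat\mu_h)^2-\hat v_h\}^2}{(\hat v_h\sum_iK_i)^2}.$$

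Our estimator is

$$\hat\sigma^2(x)=\hat v_h(x)\exp\Big\{\hat\Gamma(x)-\frac1{|I|}\int_I\hat\Gamma\Big\}.\tag{2.4}$$

The proofs show that it is well defined with probability tending to one. Otherwise we set it equal to 1.

## 3 Results

### 3.1 Conditional variance: identification

Fix the law of $U$ and a number $q>4$. Let $\mathcal M_L$ be the class of models (1.1) with the following properties:

- $m$ and $\sigma>0$ are continuous on $\mathbb R$;
- $(U_i,\varepsilon_i)$ is stationary and ergodic, and satisfies (E1);
- $\mathrm E\varepsilon_0=0$, $\mathrm E\varepsilon_0^2=1$ and $\mathrm E|\varepsilon_0|^q<\infty$.

**Theorem 3.1.** *Assume* (P1) *and* (P2).

(a) *If $U$ is not AR($L$), then the law of $(X_i,Y_i)_{i\in\mathbb Z}$ determines $m$ and $\sigma$ within $\mathcal M_L$. Explicitly, fix $\ell>L$ with $a_\ell\neq0$. Let $T_k^w$ be the continuous density of $\mathrm E[w_0Y_0^k1_{\{X_0\in dx\}}]$, and let $c=\mathrm EQ_0/\mathrm E[P_0X_0^2]$. Then, for a constant $C$,*

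$$\sigma^2(x)=C\,\mathrm{Var}(Y_0\mid X_0=x)\,e^{\Gamma[T,c](x)},\qquad x\in\mathbb R.\tag{3.1}$$

(b) *If $U$ is AR($L$), then $\mathcal M_L$ contains two models with $m=0$ and the same law of $(X_i,Y_i)_{i\in\mathbb Z}$, such that $\sigma$ is constant in one, and smooth and nonconstant in the other.*

**Remark 3.2.** In case (b), even homoscedasticity cannot be tested consistently. The class $\mathcal M_L$ allows errors with an atom at zero, and the construction uses this freedom.

### 3.2 Conditional variance: estimation

Let $\phi$ be the standard normal density and $f$ the density of $X_0$. Given $\mathcal F$, the density of $X_i$ is

$$p_i(x)=e^{-U_i}\phi(xe^{-U_i}).$$

Let $b_n(x)$ be the variance of the distribution that puts mass proportional to $p_i(x)$ at $\varepsilon_i$. Put

$$S_n=\exp\Big\{\frac1{|I|}\int_I\log b_n(t)\,dt\Big\}.$$

This is a realized variance of the errors, and it does not depend on $x$.

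**Theorem 3.3.** *Assume* (P1)–(P2), (E1)–(E2) *and* (D1)–(D4). *Let $x\in I$.*

(a) *We have*
$$\frac{\hat\sigma^2(x)}{S_n\sigma^2(x)}-1=O_P\big((nh)^{-1/2}+h^s\big).$$

(b) *If $nh^{2s+1}\to0$, then*
$$\frac1{\hat\tau(x)}\left(\frac{\hat\sigma^2(x)}{S_n\sigma^2(x)}-1\right)\xrightarrow{d}\mathcal N(0,1).$$
*The convergence is joint at finitely many distinct points, with independent limits.*

(c) *If in addition $(U_i,\varepsilon_i)$ is stationary and ergodic, then*
$$\sqrt{nhf(x)}\left(\frac{\hat\sigma^2(x)}{S_n}-\sigma^2(x)\right)\xrightarrow{d}\mathcal N\Big(0,\ \sigma^4(x)(\kappa(x)-1)\int K^2\Big),\tag{3.2}$$
*where $\kappa(x)$ is the kurtosis of $\varepsilon_0$ given $X_0=x$. Moreover, $\log S_n\to|I|^{-1}\int_I\log\mathrm{Var}(\varepsilon_0\mid X_0=t)\,dt$ in probability.*

*Parts* (a) *and* (b) *remain true if $m$, $\sigma$ and the errors vary with $n$, provided that $L$ and the constants in* (E2) *and* (D1) *stay fixed.*

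**Remark 3.4.** The factor $S_n$ cancels in ratios. Under (b), for $x\neq x'$,

$$\log\frac{\hat\sigma^2(x)}{\hat\sigma^2(x')}\ \pm\ 1.96\sqrt{\hat\tau^2(x)+\hat\tau^2(x')}$$

is an asymptotic 95% confidence interval for $\log\{\sigma^2(x)/\sigma^2(x')\}$. The memory of the errors does not have to be estimated or compared with the bandwidth. We claim no rate of convergence for $S_n$ itself.

**Remark 3.5.** Suppose that the errors are standardized and independent of the predictors. Then the limit in (3.2) is the one obtained by Kulik and Wichelhaus (2012, Proposition 3.1) for i.i.d. errors and a known mean. The correction therefore adds no variance to first order. This is an asymptotic statement: when $|a_\ell|$ is small, the weights can be highly variable in finite samples.

**Remark 3.6.** With $h=n^{-1/(2s+1)}$, ratios are estimated at the rate $n^{-s/(2s+1)}$, which is minimax over Hölder balls. To see this, take $m=0$ and i.i.d. normal errors independent of $X$. Perturb $\sigma\equiv1$ by a smooth bump at $x$ of width $h$ and height $\delta h^s$. Since $f$ is bounded, the Kullback–Leibler divergence is $O(\delta^2nh^{2s+1})=O(\delta^2)$, and the two-point lower bound applies.

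### 3.3 The role of normality

Theorem 3.3 does not extend uniformly to all smooth laws of $Z_i$ near the normal, even if the law is known.

**Proposition 3.7.** *Assume* (P2). *Fix $0<x<x'$, an integer $k\ge1$ and $\eta>0$. For all large $n$ there are a density $\phi(z)R(\log|z|)$, with $\|R-1\|_{C^k(\mathbb R)}\le\eta$, and two models with the following properties.*

- *Both satisfy* (P1) *with this density in place of $\phi$. Both satisfy* (E1) *with $L=0$, and* (E2) *with fixed constants.*
- *Both have $m=0$ and $\|\sigma-1\|_{C^k((x/2,\,2x'))}\le\eta$.*
- *The total variation distance between the two laws of the sample tends to zero.*
- *The two values of $\sigma(x')/\sigma(x)$ differ by at least a positive constant times $(\log n)^{-k}$.*

## 4 Proofs

Write $A_n\prec B_n$ if $A_n=O_P(n^\delta B_n)$ for every $\delta>0$. Call an array $\xi_i$ *tame* if $\sup_i\|\xi_i\|_r=O(n^\delta)$ for all $r<\infty$ and $\delta>0$. Products of tame arrays are tame, and a tame array satisfies $\max_i|\xi_i|\prec1$. Put

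$$\rho_n=H^{s+1}=(nH)^{-1/2}=n^{-(s+1)/(2s+3)}.$$

This is smaller than $n^{-s/(2s+1)}$ by a power of $n$.

### 4.1 The weights

Let $\bar w_i=\mathrm E[w_i\mid\mathcal F_{i+\ell-1}]$.

**Lemma 4.1.** *The arrays $w_i$, $\bar w_i$ and $1/\bar w_i$ are tame. If $G_i=G(Z_i,U_i,\varepsilon_i)$ is square integrable, then*

$$\mathrm E[w_iG_i\mid\mathcal F_{i+\ell-1}]=\bar w_i\,\mathrm E[G_i\mid\mathcal F].\tag{4.1}$$

*Moreover, with $c=\mathrm EQ_0/\mathrm E[P_0X_0^2]$,*

$$\bar Q_i=c\,e^{2U_i}\bar P_i,\qquad\bar Q_i\,p_i'(x)=-c\,x\,\bar P_i\,p_i(x).\tag{4.2}$$

*Proof.* Let $z_i=\log|Z_i|-\mathrm E\log|Z_i|$. For $t\ge0$, the second derivative of $\log\mathrm Ee^{tz_0}$ is $\sum_{j\ge0}(2j+1+t)^{-2}\le\pi^2/8$. Hence $1\le\mathrm Ee^{tz_0}\le e^{Ct^2}$. The variable $\sum_j\theta_j^\pm(U_{i-j}-\mu_U)$ is centered normal, with variance at most $C\|\theta\|_1^2$. By independence and Jensen's inequality, the $r$th moments of $w_i$, $\bar w_i$ and $1/\bar w_i$ are at most $\exp(Cr^2\|\theta\|_1^2)$. Condition (D4) gives $\|\theta\|_1^2=o(\log n)$, which proves tameness.

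Since $\theta_0=0$, the variables $w_i$ and $G_i$ are independent given $\mathcal F$. Since $\ell>L$, the pair $(U_i,\varepsilon_i)$ is $\mathcal F_{i+\ell-1}$-measurable. These two facts give (4.1).

Next write

$$\sum_j\theta_j^\pm(U_{i-j}-\mu_U)=A_i^\pm+\theta_{-\ell}^\pm\zeta_{i+\ell},$$

where $A_i^\pm$ is $\mathcal F_{i+\ell-1}$-measurable. By (2.1),

$$\sum_j\theta_j(U_{i-j}-\mu_U)=2(U_i-\mu_U)+\theta_{-\ell}\zeta_{i+\ell},$$

so $A_i^+-A_i^-=2(U_i-\mu_U)$. By (P1) and (E1), $\bar Q_i$ and $\bar P_i$ are constant multiples of $e^{A_i^+}$ and $e^{A_i^-}$. This proves the first identity in (4.2) with some constant. Its value follows from (4.1) with $G_i=X_i^2$. The second identity follows from $e^{2U_i}p_i'(x)=-xp_i(x)$. $\square$

### 4.2 A differential equation

**Lemma 4.2.** *Let $\Lambda_x^w$ be finite positive measures on $\mathbb R$ whose moments $M_k^w(x)$, $k=0,1,2$, are continuously differentiable in $x$. Suppose that the normalized measures have means $\alpha^w(x)$ and variances $b^w(x)>0$, and that*

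$$(M_k^Q)'(x)=-c\,x\,M_k^P(x),\qquad k=0,1,2.\tag{4.3}$$

*For any functions $\tilde m$ and $\tilde\sigma>0$, put $T_k^w(x)=\int(\tilde m(x)+\tilde\sigma(x)e)^k\Lambda_x^w(de)$. Then*

$$\Gamma[T,c](x)=\log b^Q(x_0)-\log b^1(x).$$

*Proof.* Differentiation using (4.3) gives

$$(\alpha^Q)'=-cx\frac{M_0^P}{M_0^Q}(\alpha^P-\alpha^Q),\qquad(b^Q)'=-cx\frac{M_0^P}{M_0^Q}\big\{b^P+(\alpha^P-\alpha^Q)^2-b^Q\big\}.\tag{4.4}$$

We have $\mu^w=\tilde m+\tilde\sigma\alpha^w$ and $v^w=\tilde\sigma^2b^w$, so $\tilde m$ and $\tilde\sigma$ cancel from (2.3). The first term there is $\log b^Q(x)-\log b^1(x)$. By (4.4), the second is $\log b^Q(x_0)-\log b^Q(x)$. $\square$

Identity (4.2) holds separately for each $i$. Hence (4.3) holds exactly for sample averages as well as for expectations. This is why no condition on the memory of the errors is needed. We shall also use the bound

$$\sup_x|p_i^{(j)}(x)|\le C_je^{-(j+1)U_i}.\tag{4.5}$$

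### 4.3 Proof of Theorem 3.1

*Part (a).* Take $\Lambda_x^w(de)=\mathrm E[\bar w_0p_0(x)1_{\{\varepsilon_0\in de\}}]$. Its variance is positive, because the weight is positive and $\varepsilon_0$ is not constant. By (4.5) and Hölder's inequality we may differentiate under the expectation, so (4.2) gives (4.3).

By (4.1), the functions $T_k^w$ in the theorem are those of Lemma 4.2 with $(\tilde m,\tilde\sigma)=(m,\sigma)$. Since $\mathrm{Var}(Y_0\mid X_0=x)=\sigma^2(x)b^1(x)$, formula (3.1) follows.

Suppose that a second model, marked by a star, gives the same law. Then $\sigma_*=C\sigma$ for a constant $C>0$. Since $\alpha^w=(\mu^w-m)/\sigma$, the first equation in (4.4) shows that $C\alpha_*^Q$ and $\alpha^Q$ have the same derivative. Thus $(m-m_*)/\sigma$ is a constant $C'$, and $\varepsilon_{0*}$ has the law of $(\varepsilon_0+C')/C$. Both errors are standardized, so $C=1$ and $C'=0$.

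*Part (b).* Let $\chi(y)$ be the density proportional to $(1+y^2)^{-\lceil q\rceil}$. For complex $|t|\le1/4$ we have $|1+(1+t)^2y^2|\ge\frac7{16}(1+y^2)$. Cauchy's estimates give

$$(1+t)\chi((1+t)y)=\sum_{k\ge0}\chi_k(y)t^k,\qquad\chi_0=\chi,\qquad|\chi_k|\le C4^k\chi.\tag{4.6}$$

The functions $\chi_k$ are even, and $\int\chi_k=0$ for $k\ge1$.

Since $U$ is AR($L$), the law of $U_i$ given all other coordinates is $\mathcal N(\nu_i,\tau_0^2)$. Here $\tau_0>0$, and $\nu_i$ is an affine function of $U_j$, $0<|j-i|\le L$. Given these other coordinates, with $\nu_i=\nu$, the density of $(e^{-2U_i},X_i)$ at $(t,x)$ is $r_\nu(t)e^{-tx^2/2}$, where

$$r_\nu(t)\propto t^{-1/2}\exp\{-(\log t+2\nu)^2/(8\tau_0^2)\},\qquad t>0.$$

Put $r_\nu(t)=0$ for $t\le0$. The derivative of $\log r_{\mu_U}$ is bounded below on $(0,\infty)$. Also, $r_\nu(t)$ is proportional to $r_{\mu_U}(e^{2(\nu-\mu_U)}t)$. Hence there is a constant $C_0$ such that

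$$r_\nu(t-k)\le C_0^k\,r_\nu(t),\qquad t>0,\quad k\ge0,\quad\nu\le\mu_U.$$

For a small fixed $\delta>0$ and $\nu\le\mu_U$, the function

$$\chi(y\mid t,\nu)=\sum_{k\ge0}\chi_k(y)\,\delta^k\,\frac{r_\nu(t-k)}{r_\nu(t)}$$

is therefore an even density lying between $\chi/2$ and $3\chi/2$. Let $\sigma_1(x)=(1+\delta e^{-x^2/2})^{-1}$. Substituting $t\mapsto t+k$ term by term and using (4.6), we get

$$\int\chi(y\mid t,\nu)\,r_\nu(t)e^{-tx^2/2}\,dt=\frac1{\sigma_1(x)}\chi\Big(\frac y{\sigma_1(x)}\Big)\int r_\nu(t)e^{-tx^2/2}\,dt.\tag{4.7}$$

Take i.i.d. fair Bernoulli variables $B_i$, independent of $(U,Z)$, and set

$$\mathcal A_0=\{i:B_i=1,\ B_{i-j}=0\text{ for }1\le j\le L\},\qquad\mathcal A=\{i\in\mathcal A_0:\nu_i\le\mu_U\}.$$

In both models let $m=0$, and let $\varepsilon_i=0$ for $i\notin\mathcal A$. For $i\in\mathcal A$, draw the errors with independent randomization as follows.

- In the first model, $\sigma=\sigma_1$ and $\varepsilon_i$ has density $\chi$.
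- In the second model, $\sigma\equiv1$ and $\varepsilon_i$ has density $\chi(\cdot\mid e^{-2U_i},\nu_i)$.

In each model, $\varepsilon_i$ is a fixed function of $U_{i-L},\dots,U_{i+L}$ and of a finite window of an independent i.i.d. sequence. So (E1), stationarity and ergodicity hold. The errors are centered and nonconstant, with finite $q$th moment.

Points of $\mathcal A_0$ are more than $L$ apart. Given $B$, the Gaussian residuals $U_i-\nu_i$, $i\in\mathcal A_0$, are therefore uncorrelated with each other and with $(U_j)_{j\notin\mathcal A_0}$. Condition on $B$ and $(U_j,Z_j)_{j\notin\mathcal A_0}$. This fixes $\mathcal A$, the values $\nu_i$ for $i\in\mathcal A_0$, and all observations outside $\mathcal A_0$. The remaining pairs $(X_i,Y_i)$ are conditionally independent, and by (4.7) each has the same law in both models.

Finally, rescale the errors in each model to have variance one, and rescale $\sigma$ inversely. $\square$

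### 4.4 Behaviour of the correction factor

We now work under the assumptions of Theorem 3.3 and use the random measures

$$\Lambda_x^w=\frac1N\sum_i\bar w_i\,p_i(x)\,\delta_{\varepsilon_i}.$$

They satisfy (4.3), and $b^1=b_n$. By (4.5) and Hölder's inequality, each derivative of $M_k^w$, $k\le4$, including the one of order zero, has supremum norm $\prec1$. For $w=1$ these norms are $O_P(1)$.

**Lemma 4.3.** *Let $\lambda_n^w$ be the infimum over $x\in I$ of the smallest eigenvalue of $N^{-1}\sum_i\bar w_ip_i(x)\mathbf e_i\mathbf e_i^\top$. Then $1/\lambda_n^w\prec1$ and $1/\lambda_n^1=O_P(1)$.*

*Proof.* Let $\omega_i=\bar w_i\min_Ip_i$. For $t>0$, let $\mathcal B$ consist of those $1\le i\le n$ which lie outside our summation range or have $\omega_i<t$. The matrix dominates

$$t\Big(\frac1n\sum_{i=1}^n\mathbf e_i\mathbf e_i^\top-\frac1n\sum_{i\in\mathcal B}\mathbf e_i\mathbf e_i^\top\Big).$$

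The trace of the subtracted matrix has expectation at most $o(1)+C\max_i\mathrm P(\omega_i<t)^{1-4/q}$. For $t=n^{-\delta}$ this tends to zero, since $1/\bar w_i$ is tame and $\min_Ip_i$ is a stationary positive sequence. For $w=1$, its upper limit can be made arbitrarily small by choosing a fixed small $t$. Now apply Markov's inequality and (E2). $\square$

**Lemma 4.4.** *Let $G_i=G(Z_i,U_i,\varepsilon_i)$ satisfy $\mathrm E[G_i^2\mid\mathcal F]\le A\cosh(4U_i)(1+\varepsilon_i^4)$. For every $\delta>0$ there is $C_\delta$, not depending on $G$ or $A$, such that*

$$\Big\|\frac1N\sum_i\big(w_iG_i-\bar w_i\mathrm E[G_i\mid\mathcal F]\big)\Big\|_2\le C_\delta\,n^\delta\sqrt{A/n}.$$

*Proof.* Suppose that $\xi_i$ is tame and that $Z_i$ is independent of $(\xi_i,\mathcal F)$. Integrating over $Z_i$ first and then applying Hölder's inequality gives

$$\|\xi_iG_i\|_2\le C_\delta n^\delta\sqrt A.\tag{4.8}$$

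By (4.1), the variables $\mathrm E[w_iG_i\mid\mathcal F]-\bar w_i\mathrm E[G_i\mid\mathcal F]$ are martingale differences with respect to $\mathcal F_{i+\ell}$. By (4.8), their average satisfies the required bound.

It remains to bound the conditional variance of $\sum_iw_iG_i$ given $\mathcal F$. Replace $Z_j$ by an independent copy, and mark the resulting variables by a prime. For $i\ne j$,

$$|w_iG_i-w_i'G_i'|\le|\theta_{i-j}|\,(w_i+w_i')\,|z_j-z_j'|\,|G_i|.$$

Put $t_k=|\theta_k|+1_{\{k=0\}}$. By (4.8), the change in the $i$th summand has $L^2$ norm at most $C_\delta n^\delta\sqrt A\,t_{i-j}$, also when $i=j$. The Efron–Stein and Minkowski inequalities yield

$$\mathrm E\,\mathrm{Var}\Big(\sum_iw_iG_i\Bigm|\mathcal F\Big)\le C_\delta^2n^{2\delta}A\sum_{j\in\mathbb Z}\Big(\sum_it_{i-j}\Big)^2\le C_\delta^2n^{2\delta}AN(1+\|\theta\|_1)^2.$$

Since $\|\theta\|_1^2=o(\log n)$ and $\delta$ is arbitrary, the lemma follows. $\square$

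**Lemma 4.5.** *For each $x\in I$,*

$$\Big|\hat\Gamma(x)-\frac1{|I|}\int_I\hat\Gamma-\log\frac{S_n}{b_n(x)}\Big|\prec\rho_n.$$

*Proof.* Call a random function $\Delta$ *negligible* if

$$|\Delta(x)|+\int_I|\Delta|\prec\rho_n\qquad\text{and}\qquad\sup_I|\Delta|\prec\rho_n/H=H^s.$$

We make three negligible changes to $\hat T_k^w$. Write $G_i(t)=H^{-1}K^*((X_i-t)/H)Y_i^k$.

*Step 1: replacing the estimated weights.* Let $\bar d=d$ if $d>0$, and $\bar d=1/4$ otherwise. For deterministic coefficients with $|t_j|\le Aj^{-1-\bar d}$,

$$\Big\|\sum_{j\ge i}t_j(W_{i-j}-\bar W)\Big\|_r\le C_rA\,i^{-1/2},\qquad1\le i\le n.\tag{4.9}$$

To see this, first center at $\mu_W$. The Gaussian part has variance at most

$$CA^2\sum_{j,k\ge i}(jk)^{-1-\bar d}(1+|j-k|)^{2\bar d-1}\le CA^2/i.$$

The part involving the $z_j$ has $L^r$ norm at most $C_r(\sum_{j\ge i}t_j^2)^{1/2}$. The change of centering contributes at most $C_rAi^{-\bar d}n^{\bar d-1/2}$. This proves (4.9).

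The function $\hat\Gamma$ is unchanged when all the $\hat Q_i$, or all the $\hat P_i$, are multiplied by a common number. Multiply them by $\exp\{\|\theta^\pm\|_1(\bar W-\mu_W)\}$, respectively. Then

$$\log\frac{\hat w_i}{w_i}=\sum_{j<i}(\hat\theta_j^\pm-\theta_j^\pm)(W_{i-j}-\bar W)-\sum_{j\ge i}\theta_j^\pm(W_{i-j}-\bar W).$$

Lemma A.1 and (D4) give $\|\hat\theta-\theta\|_1\prec\rho_n$. Using (4.9) and $i>n/\log n$, we obtain $\max_i|\hat w_i/w_i-1|\prec\rho_n$.

The average $N^{-1}\sum_iw_i|G_i(t)|$ has expectation $O(n^\delta)$ for every $\delta>0$, uniformly in $t\in I$. Its supremum over $I$ is $\prec H^{-1}$. So replacing $\hat w_i$ by $w_i$ is negligible.

*Step 2: averaging.* Apply Lemma 4.4 to $G_i(t)$ with $A=C/H$, and to its derivative in $t$ with $A=C/H^3$. Since $\sup_I|\Delta|\le|I|^{-1}\int_I|\Delta|+\int_I|\Delta'|$, it is negligible to replace $N^{-1}\sum_iw_iG_i(t)$ by

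$$\frac1N\sum_i\bar w_i\mathrm E[G_i(t)\mid\mathcal F]=\sum_{j=0}^k\binom kj\big\langle m^{k-j}\sigma^jM_j^w\big\rangle(t),\tag{4.10}$$

where $\langle F\rangle(t)=\int K^*(u)F(t+Hu)\,du$.

*Step 3: the bias.* For $F_1,F_2\in C^s(J)$,

$$\sup_I|\langle F_1F_2\rangle-\langle F_1\rangle\langle F_2\rangle|\le C\|F_1\|_{C^s}\|F_2\|_{C^s}H^{s+1}.\tag{4.11}$$

Indeed, since $s\ge1$, the product $(F_1(t+u)-F_1(t))(F_2(t+u)-F_2(t))$ is a polynomial in $u$ without constant term, plus $O(|u|^{s+1})$. Its kernel average is therefore $O(H^{s+1})$. The product of the kernel averages of the two factors is $O(H^{2s})$. Subtracting gives (4.11).

We also have $\sup_I|\langle M_j^w\rangle-M_j^w|\prec H^{s+1}$. Hence (4.10) differs negligibly from

$$T_k^w(t)=\int\big(\langle m\rangle(t)+\langle\sigma\rangle(t)\,e\big)^k\Lambda_t^w(de).$$

Thus the bias of order $H^s$ only changes $(m,\sigma)$ into $(\langle m\rangle,\langle\sigma\rangle)$, which does not affect $\Gamma$. For large $n$, $\langle\sigma\rangle$ is bounded away from zero, and Lemma 4.2 gives

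$$\Gamma[T,c](x)-\frac1{|I|}\int_I\Gamma[T,c]=\log\frac{S_n}{b_n(x)}.\tag{4.12}$$

*Step 4: conclusion.* Let $D_n=N^{-1}\sum_i\bar P_ie^{2U_i}$. Lemma 4.1 shows that $c+D_n+1/D_n\prec1$. Apply Step 1, and Lemma 4.4 with $G_i=1$ and $G_i=X_i^2$. After division by $N$, the numerator and denominator of $\hat c$ differ from $cD_n$ and $D_n$ by amounts $\prec\rho_n$. Hence $|\hat c-c|\prec\rho_n$.

We have $M_0^w\ge\lambda_n^w$ and $b^w\ge\lambda_n^w/M_0^w$. By Lemma 4.3,

$$\sup_I\big(|T_k^w|+1/T_0^w+1/v^w\big)\prec1.$$

The uniform distance between $\hat T$ and $T$ is $\prec H^s$, a negative power of $n$. So, on the segment joining them, the logarithm and the integrand in (2.3) are defined with probability tending to one. They and their first partial derivatives are $\prec1$ there. The mean value theorem gives

$$|\hat\Gamma(x)-\Gamma[T,c](x)|+\int_I|\hat\Gamma-\Gamma[T,c]|\prec\rho_n.$$

Together with (4.12), this proves the lemma. $\square$

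### 4.5 Proof of Theorem 3.3

Define the $\mathcal F$-measurable quantities

$$f_n=M_0^1(x),\qquad\mu_n=m(x)+\sigma(x)\alpha^1(x),\qquad v_n=\sigma^2(x)b_n(x),$$

$$V_n=\frac1N\sum_ip_i(x)\Big\{\frac{(\varepsilon_i-\alpha^1(x))^2}{b_n(x)}-1\Big\}^2.$$

By the moment bounds and Lemma 4.3, all four are $O_P(1)$, as are $1/f_n$, $1/v_n$ and $1/V_n$. Lemma 4.5 gives

$$\frac{\hat\sigma^2(x)}{S_n\sigma^2(x)}=\frac{\hat v_h(x)}{v_n}\big\{1+o_P(n^{-s/(2s+1)})\big\}.\tag{4.13}$$

With $E_i=(Y_i-\mu_n)^2/v_n-1$,

$$\frac{\hat v_h(x)}{v_n}-1=\frac{\sum_iK_iE_i}{\sum_iK_i}-\frac{(\hat\mu_h-\mu_n)^2}{v_n}.\tag{4.14}$$

Given $\mathcal F$, the pairs $(X_i,Y_i)$ are independent. The conditional mean of $(Nh)^{-1}\sum_iK_iE_i$ is the kernel average at $x$ of

$$t\mapsto\frac1N\sum_ip_i(t)\Big\{\frac{(m(t)+\sigma(t)\varepsilon_i-\mu_n)^2}{v_n}-1\Big\}.$$

This function vanishes at $x$ and has $C^s$ norm $O_P(1)$. The conditional mean is therefore $O_P(h^s)$. Since $m$ and $\sigma$ are Lipschitz, (4.5) gives

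$$\frac1{Nh}\sum_i\mathrm{Var}(K_iE_i\mid\mathcal F)=V_n\int K^2+O_P(h).$$

The same mean and variance calculations show that $(Nh)^{-1}\sum_iK_i-f_n$ and $\hat\mu_h-\mu_n$ are $O_P((nh)^{-1/2}+h^s)$. Part (a) follows from (4.13) and (4.14), because $(nh)^{-1/2}+h^s\ge n^{-s/(2s+1)}$.

For (b), take $4<r<\min(q,8)$. Then

$$(Nh)^{-r/4}\sum_i\mathrm E\big[|K_iE_i|^{r/2}\bigm|\mathcal F\big]=O_P\big((nh)^{1-r/4}\big)=o_P(1).$$

Lyapunov's theorem, applied conditionally on $\mathcal F$, yields

$$\Big(\frac{Nhf_n^2}{V_n\int K^2}\Big)^{1/2}\Big(\frac{\hat v_h(x)}{v_n}-1\Big)\xrightarrow{d}\mathcal N(0,1).$$

At distinct points the kernel supports are eventually disjoint, so the normalized conditional covariances are $O_P(h)$. The Cramér–Wold device gives joint convergence. The remainder in (4.13) is $o_P((nh)^{-1/2})$ because $nh^{2s+1}\to0$.

To treat $\hat\tau$, apply the von Bahr–Esseen inequality conditionally, with exponent $r/4$. For $0\le k\le4$ it shows that $(Nh)^{-1}\sum_iK_i^2Y_i^k$ differs from its conditional mean by $o_P(1)$. Expanding the square in $\hat\tau^2$ gives

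$$Nh\,\hat\tau^2=f_n^{-2}V_n\int K^2+o_P(1).$$

This proves (b). All bounds so far depend on $m,\sigma$ and the errors only through $L$ and the constants in (E2) and (D1). This proves the last assertion of the theorem.

For (c), the ergodic theorem gives $M_k^1(t)\to f(t)\mathrm E[\varepsilon_0^k\mid X_0=t]$ in probability, for $k\le4$. The derivative bounds make the convergence uniform on $I$. Thus $f_n\to f(x)$, $V_n\to f(x)(\kappa(x)-1)$, and $b_n(t)\to\mathrm{Var}(\varepsilon_0\mid X_0=t)$ uniformly on $I$. Both claims follow. $\square$

### 4.6 Proof of Proposition 3.7

Choose an odd multiple $\omega$ of $\pi/\log(x'/x)$ with $3\log n\le\omega=O(\log n)$. For a small fixed $\delta>0$, put $\delta_2=\delta\omega^{-k}$ and $\delta_1=\delta\delta_2$. Let $\Pi(v)=\sum_{j\in\mathbb Z}\delta_2^{|j|}e^{\mathrm ijv}$, and take $R(z)$ proportional to $\Pi(\omega z)$.

In the first model, the errors are i.i.d. with density $\chi$ and independent of $X$, and

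$$1/\sigma(t)=1+\delta_1\cos(\omega\log|t/x|).$$

The norm bounds hold for small $\delta$, and $\sigma(x')/\sigma(x)\ge1+2\delta_1$. By (4.6), the density of $Y_i$ given $W_i=w$ has the form $\sum_jC_j(y)e^{\mathrm ij\omega(w-\log x)}$, where

$$|C_j-\chi1_{\{j=0\}}|\le C(4\delta_1)^{\max(|j|,1)}\chi,\qquad\int C_j=1_{\{j=0\}}.$$

In the second model, $\sigma\equiv1$. The errors are independent given $U$, and $\varepsilon_i$ has density

$$\sum_j\delta_2^{-|j|}C_j(y)\,e^{\mathrm ij\omega(U_i-\log x)}.$$

For small $\delta$ this lies between $\chi/2$ and $3\chi/2$. Both models therefore satisfy (E1) and (E2) as stated.

The signs of the $X_i$ carry no information. Let $f_0(z)=\sqrt{2/\pi}\exp(z-e^{2z}/2)$. Given $U_i=u$, the density of $(W_i,Y_i)$ in each model is $f_0(w-u)$ times a $2\pi/\omega$-periodic function of $u$. By construction, the two periodic functions have the same mean. Their Fourier coefficients have absolute sum at most $C\chi(y)$, with termwise bounds that do not depend on $w$.

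The spectral density of $U$ is bounded below. Hence $U_i$, given all other coordinates, has a normal density $\phi_i$ with a fixed positive variance. Shifting the contour by $\pm\mathrm i\pi/8$ gives

$$\int\Big|\int f_0(w-u)\phi_i(u)e^{\mathrm ij\omega u}\,du\Big|\,dw\le Ce^{-\pi|j|\omega/8}.$$

Now change the conditional law of $(W_i,Y_i)$ given $U_i$ from the first model to the second, one index at a time. Conditioning on $(U_j)_{j\ne i}$ shows that each change costs at most $Ce^{-\pi\omega/8}$ in total variation. The total is $O(n^{1-3\pi/8})$, which tends to zero. $\square$

## Appendix

### Estimation of the autoregressive coefficients

Nearly parametric rates for $d$ under a smooth short memory component are known; see Andrews and Sun (2004). We need all the coefficients $a_k$, estimated from noisy observations, so we give a direct construction based on Richardson extrapolation.

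**Lemma A.1.** *Under* (P1) *and* (P2), *the estimator below satisfies $\sum_k|\hat a_k-a_k|\prec\rho_n$. It uses only $s$ and $X_1,\dots,X_n$.*

*Proof.* Let $k_n=\lceil n^{1/(16s+24)}\rceil$, so that $k_n^4n^{-1/2}=O(\rho_n)$. Let $D=\lceil8s+12\rceil$, so that $k_n^{-D}\le n^{-1/2}$.

We use a standard consequence of the cumulant formula. Suppose that a centered stationary sequence has bounded spectral density and summable fourth cumulants. Then its sample autocovariances at lags up to $\sqrt n$ have $L^2$ error $O(n^{-1/2})$, uniformly in the lag.

*Estimation of $d$.* Let $\hat\gamma(k)$ be the sample autocovariances of $W_i-W_{i-1}$, to which this fact applies. For $k\ge2$ they estimate $\gamma(k)$, the autocovariance of $U_i-U_{i-1}$.

Let $\psi_k(t)$ denote the Fourier coefficients of $|1-e^{\mathrm i\lambda}|^{2t}$. For $0<t<1$ and $k\ge0$, $\psi_k(t)$ is a nonzero constant times the ratio of gamma functions at $k-t$ and $k+1+t$. The sequence $\gamma$ is the convolution of $\psi_k(1-d)$ with the rapidly decreasing Fourier coefficients $g_k$ of $g$. Since $\sum_kg_k=g(0)>0$, Stirling's expansion gives, for $d>0$,

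$$\log|\gamma(k)|=(2d-3)\log k+\sum_{l=0}^{D-1}e_lk^{-l}+O(k^{-D})$$

with constants $e_l$. Choose $u_0,\dots,u_D$ so that $\sum_ju_jt^j$ is proportional to $\prod_{l=0}^{D-1}(t-2^{-l})$ and $\sum_jju_j=1/\log2$. If $|\hat\gamma(k_n)|\le k_n^{-3}$, set $\hat d=0$. Otherwise define

$$2\hat d-3=\sum_{j=0}^Du_j\log|\hat\gamma(2^jk_n)|,$$

and truncate $\hat d$ to $[0,1/2]$.

If $d=0$, then $\hat d=0$ with probability tending to one. If $d>0$, the second case occurs with probability tending to one. The weights $u_j$ cancel all the terms $e_lk^{-l}$, so $\hat d-d=O_P(k_n^3n^{-1/2})$.

*Estimation of $g$.* Write $(1-z)^t=\sum_j\pi_j(t)z^j$, and put

$$F_i=\sum_{j\ge0}\pi_j(d)(W_{i-j}-\mu_W),\qquad\hat F_i=\sum_{0\le j<i}\pi_j(\hat d)(W_{i-j}-\bar W).$$

Near any $d>0$, the map $t\mapsto(\pi_j(t))_j$ is Lipschitz in $\ell^1$, and hence so is $t\mapsto(\psi_k(t))_k$. Also $\sum_j\pi_j(d)=0$. By (4.9),

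$$\max_{n/2<i\le n}|\hat F_i-F_i|\prec k_n^3n^{-1/2}.$$

For $d=0$ the same bound follows from $\bar W-\mu_W=O_P(n^{-1/2})$.

The sequence $F_i$ has bounded spectral density and summable fourth cumulants. Its autocovariances are $g_k+(\pi^2/8)\psi_k(d)$. For $|k|\le k_n$, let $\hat g_k$ be the sample autocovariance of $\hat F_i$, $n/2<i\le n$, minus $(\pi^2/8)\psi_k(\hat d)$. Put $\hat g_k=0$ otherwise. Then

$$\sum_k|\hat g_k-g_k|\prec k_n^4n^{-1/2}=O(\rho_n).$$

*Estimation of $a_k$.* Define $\hat a_k$ by (2.1), using $\hat d$ and $\hat g(\lambda)=\sum_k\hat g_ke^{\mathrm ik\lambda}$. The latter is positive with probability tending to one. The function $1/g$ belongs to the Banach algebra of absolutely convergent Fourier series. Therefore $\log\hat g-\log g=\log\{1+(\hat g-g)/g\}$ has norm $\prec\rho_n$ in that algebra. Restriction to positive frequencies, exponentiation and multiplication are locally Lipschitz there, and the result follows. $\square$
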